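\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Exact Penalties and Exact Semidefinite Bounds for Bicliques and Stable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The maximum-edge biclique problem and the stable set problem have copositive formulations that charge a penalty on the edges of the graph.
We show that this penalty controls the level at which their semidefinite relaxations become exact.
If a penalty $\gamma\ge1$ is exact on a graph with $n$ vertices, then Parrilo's hierarchy gives the optimal value, without rounding, at level $O(\gamma\log n)$.
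For $2\le\gamma\le n^{0.99}$ this is optimal up to a constant factor, and at a constant fraction of that level the bound can be too large by a power of $n$.
For bicliques with optimal value $g$, level $O(\sqrt g\log n)$ therefore always suffices.
For stable sets, the level $\alpha-1$ of the recently proved de Klerk--Pasechnik conjecture can be replaced by $O(\gamma\log n)$.
On random bipartite graphs, and on arbitrary bipartite graphs after a random perturbation of fixed rate, the smallest exact penalty stays bounded, and a fixed level of the Lasserre hierarchy gives $g$ exactly with high probability.
\end{abstract}
\maketitle

\section{Introduction}

Let $G=(V_1\cup V_2,E)$ be a bipartite graph on $n$ vertices.
Sets $A\subseteq V_1$ and $B\subseteq V_2$ with no edge between them form a \emph{biindependent pair}, and $g=g(G)$ is the largest product $|A||B|$ of such a pair.
Computing $g$ is the maximum-edge biclique problem in the bipartite complement of $G$, which is NP-hard \cite{Pe}.
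Let $W$ be the adjacency matrix of $G$, and define the symmetric matrix $C$ and the number $\lambda$ by
\begin{equation}\label{bic}
u^\top Cu=\Big(\sum_{i\in V_1}u_i\Big)\Big(\sum_{j\in V_2}u_j\Big),\qquad \lambda=\tfrac12\sqrt g .
\end{equation}
A penalty $\gamma\ge0$ is \emph{exact} if $\lambda I-C+\gamma W$ is copositive, and $\gamma^*$ denotes the smallest exact penalty.
Improving on Gillis and Glineur \cite{GG}, Emine and Ghaddar \cite{EG} proved that $\gamma^*\le\frac12(1+\sqrt g)$.
The same definitions apply to the stability number $\alpha$ of an arbitrary graph, with
\begin{equation}\label{stab}
C=J,\qquad\lambda=\alpha,
\end{equation}
where $J$ is the all-ones matrix.
In that case $\gamma^*\le\alpha$ by the Motzkin--Straus theorem \cite{MS}.

Parrilo's cone $\R^{(r)}$ \cite{Pa,dKP} consists of the symmetric matrices $M$ for which the form $(\sum_ix_i^2)^r\sum_{i,j}M_{ij}x_i^2x_j^2$ is a sum of squares.
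For either problem it gives the semidefinite bound
\[
\rho^{(r)}=\inf\{t:\ tI-C+Y\in\R^{(r)},\ Y\text{ symmetric and supported on }E\}\ \ge\ \lambda .
\]
For bicliques, Emine and Ghaddar show that $\rho^{(r)}$ tends to $\lambda$, and that the corresponding linear programming bounds never reach it.
In their experiments on small random graphs, rounding $\rho^{(1)}$ always recovered $g$, and the second Lasserre bound was almost always exact.
We ask at which level these relaxations are exact on large graphs, and which property of the graph decides it.

Our main result is that level $O(\gamma\log n)$ is exact whenever the penalty $\gamma\ge1$ is.
The reason is that a certificate of level $r$ can branch on $r$ vertices sampled from the solution.
After $O(\gamma\log n)$ samples, each vertex that remains a candidate conflicts with only an $O(1/\gamma)$ fraction of the weight.
The mean of a relaxed solution can then be turned into a point of the penalized program, and its variance pays the penalty.

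We prove the following.
\begin{enumerate}
\item For both problems, $\rho^{(r)}=\lambda$ at level $O(\gamma\log n)$, with a uniform edge multiplier $O(\gamma)$ (Theorem~\ref{main}). The same level suffices for the hierarchy of de Klerk and Pasechnik (Corollary~\ref{cor}).
\item For both problems, the product $\gamma\log n$ cannot be improved (Theorem~\ref{sharp}).
\item On random and randomly perturbed bipartite graphs, $\gamma^*$ is bounded independently of $n$ (Theorem~\ref{pen}). For these graphs this answers the question in \cite{EG} about the behavior of $\gamma^*$ at large sizes.
\item On the same graphs, a fixed level of the Lasserre hierarchy is exact (Theorem~\ref{las}). In contrast, every fixed level misses the clique number of $G(n,\frac12)$ by a factor $n^{1/2-o(1)}$ \cite{BHK}.
\end{enumerate}

\textbf{Relation to earlier work.}
Baek and Vargas \cite{BV} recently proved the conjecture of \cite{dKP} that level $\alpha-1$ is exact for the stability number.
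Our level is smaller when $\gamma=o(\alpha/\log n)$, and it can be exponentially smaller.
For bicliques, Laurent et al.\ \cite{LPV} note that the Lasserre bounds are exact at level $\alpha(G)\ge n/2$, and we found no earlier level at which $\rho^{(r)}$ is known to be exact.
Laurent and Vargas \cite{LV} obtain finite convergence from isolated minimizers of Motzkin--Straus programs, with no bound on the level.

Several of our tools have known origins.
Conditioning before rounding follows Barak et al.\ \cite{BRS}, and confining a stable set by a few of its vertices goes back to Kleitman and Winston \cite{KW}.
Absorbing an error that vanishes to second order at the minimizers is a quantitative form of the local-global arguments of Marshall \cite{Mar}.
The lower bound combines the gaps of Grigoriev \cite{Gr} and Schoenebeck \cite{Sc} with conflict graphs as in \cite{Fe,Tu} and a counting argument in the style of Manurangsi \cite{Man}.
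Section~\ref{s:las} fixes vertices before applying a spectral bound, as in \cite{AKS}, and reweights by a polynomial, as in \cite{BKS}.
Optimal bicliques of random graphs are very unbalanced (see \cite{DKST}), so enumeration finds them in polynomial time.
What is new there is the exactness of the general relaxation.

\textbf{Paper outline.}
Section~\ref{s:pre} sets up certificates on the simplex.
Section~\ref{s:main} proves the main theorem and Section~\ref{s:sharp} its sharpness.
Section~\ref{s:rand} treats random graphs, and Section~\ref{s:con} lists what remains open.

\section{Preliminaries}\label{s:pre}

\textbf{The two problems.}
We treat \eqref{bic} and \eqref{stab} together.
The vertex set is $V$, and we assume $n\ge2$, and $g\ge1$ in \eqref{bic}.
Then $\frac12\le\lambda\le n$ and $\gamma^*\le n$.
A stable set $S$ is \emph{optimal} if it attains $g$ or $\alpha$, respectively.
Let $\Delta=\{v\ge0:\sum_iv_i=1\}$ and
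\[
f=\lambda\|u\|^2-u^\top Cu,\qquad d_i=(Wu)_i,\qquad \pi=u^\top Wu=\sum_iu_id_i .
\]
Every $v\in\Delta$ satisfies
\begin{equation}\label{edge}
0\le(Cv)_i\le1\quad(i\in V),\qquad (Cv)_i+(Cv)_j\ge\tfrac12\quad(ij\in E).
\end{equation}
If the support of $v\in\Delta$ is stable but not optimal, then by Cauchy--Schwarz $v^\top Cv$ is at most $\frac12\sqrt{g-1}\,\|v\|^2$ or $(\alpha-1)\|v\|^2$, respectively.
As $\sqrt g\le n/2$ and $\|v\|^2\ge1/n$, such a vector has
\begin{equation}\label{gap}
f(v)\ge1/(2n^2).
\end{equation}

\textbf{Certificates on the simplex.}
We regard polynomials in $u$ as functions on the hyperplane $\sum_iu_i=1$.
Let $\K_d$ be the cone of sums of terms $u^\nu h^2$ of degree at most $d$, where $u^\nu$ is a monomial.
A form $P$ of degree $d$ lies in $\K_d$ if and only if $P(x_1^2,\dots,x_n^2)$ is a sum of squares \cite{ZVP}.
Hence $\K_d$ is closed, and $M\in\R^{(r)}$ if and only if $u^\top Mu\in\K_{r+2}$.
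We write $P\succeq P'$ if $P-P'\in\K_d$, and keep track of $d$ separately.
Such inequalities can be added, and they can be multiplied by an element of $\K_{d'}$ at the cost of adding $d'$ to the degree.

For $v\in\Delta$, the polynomial $-(u-v)^\top C(u-v)$ equals $(\sum_{i\in V_1}(u_i-v_i))^2$ in \eqref{bic} and $0$ in \eqref{stab}.
Therefore
\begin{equation}\label{convex}
f\succeq f(v)+2(u-v)^\top(\lambda I-C)v+\lambda\|u-v\|^2 .
\end{equation}
For an optimal set $S$, let $v^S\in\Delta$ be proportional to $\mathbf 1_A/\sqrt{|A|}+\mathbf 1_B/\sqrt{|B|}$ in \eqref{bic}, where $S=A\cup B$, and to $\mathbf 1_S$ in \eqref{stab}.
Then $(Cv^S)_i=\lambda v^S_i$ for $i\in S$, and $f(v^S)=0$.
With $q_S=\|u-v^S\|^2$, inequality \eqref{convex} becomes
\begin{equation}\label{taylor}
f\succeq\lambda q_S-2\sum_{j\notin S}(Cv^S)_ju_j .
\end{equation}
If $\gamma$ is exact, $v^S$ minimizes $f+\gamma\pi$ over the nonnegative orthant, and so
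\begin{equation}\label{kkt}
(Cv^S)_j\le\gamma(Wv^S)_j\qquad(j\notin S).
\end{equation}

\textbf{Bounded polynomials and duality.}
For $T\in V^k$ put $u_T=u_{T_1}\cdots u_{T_k}$, so that $\sum_Tu_T=1$.
A polynomial $h$ is \emph{$b$-bounded of order $k$} if $h=\sum_{T\in V^k}h_Tu_T$ with $|h_T|\le b$ for all $T$.
Then $-b\preceq h\preceq b$.
The order can always be raised, and in a product the bounds multiply and the orders add.

A \emph{pseudo-expectation} of degree $d$ is a linear functional $L$ that is nonnegative on $\K_d$ and has $L(1)=1$.
The cone $\K_d$ is closed and has $1$ in its interior.
Thus a polynomial $P$ of degree at most $d$ lies in $\K_d$ if and only if $L(P)\ge0$ for all such $L$.

\begin{lemma}\label{lip}
If $h$ is $b$-bounded of order $k$ and vanishes at $v\in\Delta$, then $h^2\preceq nk^2b^2\|u-v\|^2$ in degree $2k$.
\end{lemma}

\begin{proof}
Replace the factors of each $u_T$ by those of $v_T$ one at a time.
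This gives $h=\sum_i(u_i-v_i)h_i$, where every $h_i$ is $kb$-bounded of order $k-1$.
By Lagrange's identity $h^2\preceq\|u-v\|^2\sum_ih_i^2$, and $h_i^2\preceq k^2b^2$.
\end{proof}

\section{From Penalties to Certificates}\label{s:main}

Throughout this section $\gamma\in[1,n]$ is exact, $c_0$ is a large absolute constant, and
\[
\kappa=\frac1{50\gamma},\qquad N=\lceil c_0\gamma\ln n\rceil,\qquad \eps=ne^{-\kappa N/8}\le n^{1-c_0/400}.
\]
Sampling and rounding certify $f+O(\gamma)\pi$ up to an error $O(\gamma\eps)$.
The last step removes this error, however many optimal sets there are.

\subsection{Sampling}

For $T\in V^N$, let $d_i(T)$ be the fraction of entries of $T$ that are adjacent to $i$, so that $d_i=\sum_Td_i(T)u_T$.
Put
\[
D(T)=\{i:d_i(T)\le\kappa\},\qquad \tau_i=\sum_{T:\,d_i(T)>3\kappa}u_T .
\]
The vertices outside $D(T)$ can be discarded at a cost $O(\gamma)\pi$, and those inside rarely have a large degree.

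\begin{lemma}\label{sample}
We have
\begin{equation}\label{avg}
\sum_Tu_T\sum_{i\notin D(T)}u_i\preceq50\gamma\pi,\qquad \sum_Tu_T\sum_{i\in D(T)}\tau_i\preceq\eps .
\end{equation}
For every $i\in V$ and $\theta\ge0$,
\begin{align}
d_i-2\theta u_id_i&\preceq3\kappa(1-\theta u_i)^2+\tau_i,\label{d1}\\
d_i-2\theta u_id_i&\preceq(3\kappa+\tau_i)(1-\theta u_i)^2.\label{d2}
\end{align}
\end{lemma}

\begin{proof}
The first inequality holds because $d_i(T)/\kappa\ge1$ for $i\notin D(T)$.

For the second, the contribution of $i$ is the sum of $u_Tu_{T'}$ over the pairs with $d_i(T)\le\kappa$ and $d_i(T')>3\kappa$.
Symmetrize over the $2N$ positions.
A sequence in which $k$ entries are adjacent to $i$ then has coefficient $0$ unless $k>3\kappa N$.
In that case its coefficient is at most the probability that a random half of the positions contains at most $k/4$ of these entries.
By Hoeffding's inequality for sampling without replacement \cite{Ho}, this is at most $e^{-k/8}\le\eps/n$.

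Finally, write $d_i=d'+d''$, where $d'$ collects the terms with $d_i(T)\le3\kappa$.
Then $0\preceq d'\preceq3\kappa$ and $0\preceq d''\preceq\tau_i$.
Now use $1-2\theta u_i\preceq(1-\theta u_i)^2$ and, for the part $d''$ of \eqref{d1}, $1-2\theta u_i\preceq1$.
\end{proof}

Samples also identify the optimal sets.
For an unbalanced pair most of them fall in the larger side, so we ask them to determine only the smaller one.
For optimal $S$, put
\begin{gather*}
P_S=\{i:(Cv^S)_i\ge\tfrac14\},\\
\E_S=\{T\in V^N:\ S\subseteq D(T),\ D(T)\cap P_S\subseteq S\},\qquad \phi_S=\sum_{T\in\E_S}u_T .
\end{gather*}

\begin{lemma}\label{ident}
The sets $\E_S$ are pairwise disjoint, and $\phi_S(v^S)\ge1-\eps$.
\end{lemma}

\begin{proof}
In \eqref{stab} we have $P_S=V$, so $T\in\E_S$ means $D(T)=S$.
In \eqref{bic}, let $T\in\E_S\cap\E_{S'}$ with $S=A\cup B$ and $S'=A'\cup B'$, and assume by symmetry that $|A|\le|B|$.
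Then $V_1\subseteq P_S$, so $A'\subseteq D(T)\cap V_1=A$.
Hence $|A'|\le\sqrt g\le|B'|$, and the same argument gives $A\subseteq A'$.
Thus $A=A'$, and $B=B'$ by optimality.

Now draw the entries of $T$ independently from $v^S$.
Then $S\subseteq D(T)$ because $S$ is stable.
For $j\in P_S\setminus S$, the mean of $d_j(T)$ is at least $1/(4\gamma)\ge2\kappa$ by \eqref{kkt}.
By the Chernoff bound, $j\in D(T)$ with probability at most $e^{-\kappa N/4}\le\eps/n$.
\end{proof}

\subsection{Rounding}

For $D\subseteq V$, let
\[
F_D=f+13\gamma\pi+3\sum_{i\notin D}u_i+6\gamma\sum_{i\in D}\tau_i .
\]
We test copositivity at the mean of a pseudo-expectation, after enlarging each coordinate according to its relative variance.

\begin{lemma}\label{round}
Let $L$ be a pseudo-expectation of degree $6N$, with mean $m=L(u)\in\Delta$ and variance $\nu=L(\|u-m\|^2)$.
Then $L(F_D)\ge\frac14\nu+L(\pi)$ for every $D\subseteq V$.
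\end{lemma}

\begin{proof}
Put $b_i=1-m_i^2/L(u_i^2)\in[0,1]$ if $m_i>0$, and $b_i=0$ otherwise.
Then $\sum_im_i^2b_i\le\nu$.
If $m_i>0$, the choice $\theta=m_i/L(u_i^2)$ has $\theta m_i\le1$ and $L((1-\theta u_i)^2)=b_i$.
So \eqref{d1} gives
\begin{equation}\label{conf}
m_i(Wm)_i\le3\kappa m_ib_i+2L(u_id_i)+L(\tau_i),
\end{equation}
and this is trivial if $m_i=0$.

Let $\bar w_i=(1+b_i/5)m_i$, and let $w$ agree with $\bar w$ on $D$ and vanish elsewhere.
Put $a_i=(Cm)_i$ and $\Sigma=\sum_ia_im_ib_i\ge0$.
Since $(1+b_i/5)^2\le1+b_i/2$,
\[
\|w\|^2\le\|m\|^2+\tfrac12\nu .
\]
Since $C$ is entrywise nonnegative and $m\le\bar w\le\frac65m$,
\[
w^\top Cw\ge\bar w^\top C\bar w-2(\bar w-w)^\top C\bar w\ge m^\top Cm+\tfrac25\Sigma-3\sum_{i\notin D}m_i .
\]
On every edge $1\le2(a_i+a_j)$ by \eqref{edge}.
With \eqref{conf} and $a_i\le1$, this gives
\[
w^\top Ww\le6\sum_{i\in D}a_im_i(Wm)_i\le18\kappa\Sigma+12L(\pi)+6\sum_{i\in D}L(\tau_i).
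\]
Insert the three estimates into $w^\top(\lambda I-C+\gamma W)w\ge0$.
As $18\gamma\kappa<\frac25$, the terms in $\Sigma$ can be dropped, and
\[
0\le f(m)+\tfrac\lambda2\nu+12\gamma L(\pi)+3\sum_{i\notin D}m_i+6\gamma\sum_{i\in D}L(\tau_i).
\]
By \eqref{convex}, $L(f)\ge f(m)+\lambda\nu$.
Hence $L(F_D)\ge\frac\lambda2\nu+\gamma L(\pi)$.
\end{proof}

A pseudo-expectation on which $F_D$ is small must be concentrated near one optimal set.

\begin{lemma}\label{stable}
In the setting of Lemma~\ref{round}, some optimal $S$ has $L(q_S)\le70n^5\sqrt{L(F_D)}$.
\end{lemma}

\begin{proof}
Let $\eta=L(F_D)$ and $\delta=\sqrt{5n\eta}$.
It suffices to find $S$ with $L(q_S)\le30n^4\delta$.
As $q_S\preceq2$, we may assume $\delta<1/(10n^4)$.

We have $\nu\le4\eta$, $L(\pi)\le\eta$ and $f(m)\le L(f)\le\eta\le\delta$.
Since $nI+W$ is positive semidefinite, $m^\top Wm\le L(\pi)+n\nu\le\delta^2$.
Hence $S=\{i:m_i>\delta\}$ is stable.
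Let $v\in\Delta$ be the normalized restriction of $m$ to $S$, so that $\|v-m\|_1\le2n\delta$.
The entries of $\lambda I-C$ are at most $n$ in absolute value, and thus
\[
f(v)\le f(m)+4n^2\delta\le5n^2\delta<1/(2n^2).
\]
By \eqref{gap}, $S$ is optimal, and \eqref{taylor} at $v$ gives $\|v-v^S\|^2\le10n^2\delta$.
Therefore $L(q_S)=\nu+\|m-v^S\|^2\le4\delta+8n^2\delta^2+20n^2\delta\le30n^4\delta$.
\end{proof}

\subsection{The Exact Certificate}

We split $f$ as $\psi^2f+(1-\psi^2)f$, where $\psi$ vanishes at every $v^S$.
The rounding lemmas handle the first part, and the expansion \eqref{taylor} handles the second.
The slack in each part absorbs the error in the other.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that, for either problem, every exact $\gamma\ge1$ and every $r\ge c\gamma\ln n$,
\[
\lambda I-C+2000\gamma W\in\R^{(r)} .
\]
In particular $\rho^{(r)}=\lambda$, and the infimum is attained.
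\end{theorem}

\begin{proof}
The penalty $n$ is exact, and the cones are nested and contain the nonnegative matrices.
So we may assume $\gamma\le n$.
Put
\[
Q=81nN^2,\qquad \eta=(280n^5Q)^{-2}.
\]
Then $1/\eta=O(c_0^4n^{20})$, while $\eps\le n^{1-c_0/400}$.
We fix $c_0$ so large that $222n^2\eps\le\eta$ for all $n\ge2$.
In particular $\eps\le\frac1{20}$.

\emph{Interpolation.}
Consider the matrix $\Phi_{S',S}=\phi_S(v^{S'})$, indexed by the optimal sets.
By Lemma~\ref{ident}, the absolute row sums of $\Phi-I$ are at most $2\eps$.
Hence $\Phi$ is invertible, and the entries of $\Phi^{-1}$ are at most $\frac{10}9$ in absolute value.
The polynomial $\ell_S=\sum_{S'}(\Phi^{-1})_{S',S}\,\phi_{S'}$ equals $1$ at $v^S$ and $0$ at every other $v^{S'}$.
It is $\frac{10}9$-bounded of order $N$, because the sets $\E_{S'}$ are disjoint.
Define
\[
\omega_S=\frac{\phi_S\ell_S^2}{\phi_S(v^S)},\qquad\omega=\sum_S\omega_S,\qquad\psi=1-\omega,\qquad\Theta=\sum_S\omega_Sq_S .
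\]
We have $\ell_S^2/\phi_S(v^S)\preceq\frac32$.
By disjointness again, $\omega$ is $\frac32$-bounded of order $3N$, so $0\preceq\omega\preceq\frac32$.

Let $h$ be $3$-bounded of order $3N$ and vanish at every $v^S$.
Both $\psi$ and $h_{S,i}=\ell_S\cdot(u_i-v^S_i)$ are of this kind.
Lemma~\ref{lip} gives $h^2\preceq Qq_S$ for every $S$.
Since $1=\psi^2+(2-\omega)\omega$, we obtain
\begin{equation}\label{unit}
\omega h^2\preceq Q\Theta,\qquad h^2\preceq Z:=9\psi^2+2Q\Theta .
\end{equation}

\emph{Away from the optimal sets.}
We claim that $F_D-\eta(1-2\omega)\in\K_{6N}$ for every $D$.
Let $L$ be a pseudo-expectation of degree $6N$.
If $L(F_D)\ge\eta$, then $L$ is nonnegative on this polynomial because $L(\omega)\ge0$.
Otherwise Lemma~\ref{stable} gives an $S$ with $L(\psi^2)\le QL(q_S)\le\frac14$.
Then $L(\omega)\ge\frac12$, and $L(F_D)\ge0$ by Lemma~\ref{round}.
The claim follows by duality.

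Take $D=D(T)$, multiply by $u_T$ and sum over $T$.
By \eqref{avg},
\[
f+163\gamma\pi+6\gamma\eps\succeq\eta(1-2\omega).
\]
Multiplying by $\psi^2$, and using $\psi^2\preceq9$ and \eqref{unit}, we get
\begin{equation}\label{far}
\psi^2f+1467\gamma\pi\succeq(\eta-6n\eps)\psi^2-2\eta Q\Theta .
\end{equation}

\emph{Near the optimal sets.}
Let $T\in\E_S$, and consider the sum in \eqref{taylor}.
A vertex $j\in P_S\setminus S$ lies outside $D(T)$.
A vertex $j\notin P_S$ has all its neighbors in $P_S$ by \eqref{edge}.
With \eqref{kkt}, this gives
\[
\sum_{j\notin S}(Cv^S)_ju_j\preceq\sum_{j\notin D(T)}u_j+\gamma\sum_{i\in S\cap P_S}v^S_id_i .
\]
For $i\in S\cap P_S$, apply \eqref{d2} with $\theta=1/v^S_i=\lambda/(Cv^S)_i\le4\lambda$.
It yields
\[
v^S_id_i\preceq2u_id_i+4\lambda(3\kappa+\tau_i)(u_i-v_i^S)^2 .
\]
Since $24\gamma\kappa<\frac12$, $\lambda\ge\frac12$ and $\gamma\lambda\le n^2$, we deduce from \eqref{taylor} that
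\[
f+4\gamma\pi+2\sum_{j\notin D(T)}u_j\succeq\tfrac14q_S-8n^2\sum_{i\in S}\tau_i(u_i-v^S_i)^2 .
\]
Multiply by $u_T\ell_S^2/\phi_S(v^S)$ and sum over $S$ and $T\in\E_S$.
By \eqref{avg}, \eqref{unit} and $S\subseteq D(T)$,
\[
\omega f+156\gamma\pi\succeq\tfrac14\Theta-12n^2\sum_S\sum_{i\in S}\phi_S\tau_ih_{S,i}^2\succeq\tfrac14\Theta-12n^2\eps Z .
\]
Multiplying by $2-\omega$, which satisfies $\frac12\preceq2-\omega\preceq2$, we get
\begin{equation}\label{near}
(1-\psi^2)f+312\gamma\pi\succeq\tfrac18\Theta-24n^2\eps Z .
\end{equation}

\emph{Conclusion.}
The sum of \eqref{far} and \eqref{near} gives
\[
f+1779\gamma\pi\succeq(\eta-222n^2\eps)\psi^2+\big(\tfrac18-2\eta Q-48n^2\eps Q\big)\Theta .
\]
The first coefficient is nonnegative, and the second is at least $\frac18-3\eta Q>0$.
The inequalities \eqref{unit} hold in degree $12N$, and they were multiplied by factors of total degree at most $5N$.
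Inequality \eqref{far} holds in degree $13N$.
Thus $f+2000\gamma\pi\in\K_{20N}$.
\end{proof}

The bounds of de Klerk and Pasechnik, $\vartheta^{(r)}=\min\{t:t(I+W)-J\in\R^{(r)}\}$, tie the edge multiplier to the objective.
The theorem applies to them because its multiplier is $O(\gamma)$.

\begin{corollary}\label{cor}
Every bipartite graph with $g\ge1$ has $\rho^{(r)}=\frac12\sqrt g$ at a level $r=O(\sqrt g\ln n)$.
Every graph for which $\alpha I-J+\gamma W$ is copositive, with $\gamma\ge1$, has $\vartheta^{(r)}=\alpha$ at a level $r=O(\gamma\ln n)$.
\end{corollary}

\begin{proof}
For the first statement, take the exact penalty $\frac12(1+\sqrt g)$ of \cite{EG}.
For the second, if $2000\gamma\le\alpha$, add $(\alpha-2000\gamma)W$ to the matrix of Theorem~\ref{main}.
Otherwise $\alpha-1<2000\gamma$, and $\vartheta^{(\alpha-1)}=\alpha$ holds for every graph by \cite[Theorem 1.2]{BV}.
\end{proof}

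\section{Sharpness}\label{s:sharp}

We use the following theorem of Grigoriev \cite{Gr} and Schoenebeck \cite{Sc}.
Draw $10^6k$ independent equations modulo $2$ in $k$ Boolean variables $\xi_i$, each on three distinct random variables and with a random right side.
For an absolute constant $\beta>0$, with probability tending to $1$ as $k\to\infty$, there is a linear functional $\tilde L$ on the polynomials of degree at most $\beta k$ with the following properties.
It has $\tilde L(1)=1$, it is nonnegative on squares, and it vanishes on the multiples of each $\xi_i^2-\xi_i$ and of each indicator that an equation is violated.

\begin{theorem}\label{sharp}
There are absolute constants $c_1,c_2>0$ with the following property.
For all $\gamma\ge2$ and $n\ge c_2\gamma$, each of the two problems has an instance with at most $n$ vertices on which $\gamma$ is exact and
\[
\rho^{(r)}\ge(n/\gamma)^{c_1}\lambda\qquad\text{for all }r\le c_1\gamma\ln(n/\gamma).
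\]
\end{theorem}

\begin{proof}
Put $\ell=\lfloor\frac1{15}\log_2(n/\gamma)\rfloor$, which is large if $c_2$ is, and
\[
k=\lceil\gamma\ell^2/100\rceil,\qquad K=2^{12\ell}k,\qquad b=\lceil Ke^{-\ell/4}\rceil .
\]

\emph{The graph.}
Let $X=(X_1,\dots,X_k)$ be lists $X_i\subseteq\{0,1\}$ of mean size $\mu$.
By Maclaurin's inequality, a random equation has on average at most $\mu^3/2$ solutions with values in the lists, and it never has more than $4$.
Apply Hoeffding's inequality and a union bound over the $4^k$ choices of $X$.
We obtain a system that admits $\tilde L$ and in which, for every $X$, the mean number of such solutions per equation is at most $s(\mu)=\min\{4,\mu^3/2+0.01\}$.

Draw $K$ independent uniform $\ell$-tuples of these equations, called blocks.
A vertex of the graph $F$ is a block together with an assignment to its variables that satisfies its equations.
Two vertices are adjacent if they give different values to some variable.
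Let $V_X$ be the set of vertices whose values lie in the lists $X$.
The number of them in a block lies in $[0,4^\ell]$ and has mean at most $s(\mu)^\ell$.
By Hoeffding's inequality, $|V_X|\le K(s(\mu)^\ell+16^{-\ell})$ fails with probability at most $e^{-2k}$, so we may fix blocks for which it holds for all $X$.
The lists $X_i^*=\{x\in\{0,1\}:1-x\notin X_i\}$ have mean size $2-\mu$, and $s(\mu)s(2-\mu)\le0.3$.
Hence
\begin{equation}\label{lists}
|V_X||V_{X^*}|\le4K^2\,0.3^\ell\le(2Ke^{-0.6\ell})^2 .
\end{equation}

\emph{The penalty.}
Let $U$ be the adjacency matrix of $F$.
We claim that
\begin{equation}\label{bil}
y^\top(J-\gamma U)z\le b\|y\|\|z\|\qquad(y,z\ge0).
\end{equation}
We may assume that $y$ and $z$ are probability vectors with $y^\top Uz<1/\gamma\le\frac12$.
Draw $t=\lceil\gamma\ell/10\rceil$ vertices independently from each of them.
By two applications of Jensen's inequality, no edge joins the two samples with probability at least $(1-y^\top Uz)^{t^2}\ge e^{-2t^2/\gamma}$.
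In that event the samples lie in $V_X$ and $V_{X^*}$, where $X$ records the values used by the first one.
By \eqref{lists} and Cauchy--Schwarz,
\[
e^{-2t^2/\gamma}\le4^k\big(2Ke^{-0.6\ell}\|y\|\|z\|\big)^t .
\]
Both $k/t$ and $t/\gamma$ are at most $\ell/10+1$.
So for large $\ell$,
\[
1\le2K(4e^2)^{\ell/10+1}e^{-0.6\ell}\|y\|\|z\|\le b\|y\|\|z\|,
\]
which proves \eqref{bil}.

Now add to $F$ a stable set of $b$ new vertices, each adjacent to all old vertices.
The matrix $J-\gamma U$ gains an all-ones diagonal block of order $b$ and negative off-diagonal blocks, so \eqref{bil} still holds by Cauchy--Schwarz.
It follows that $\alpha(F)=b$, that the bipartite graph $G$ with biadjacency matrix $U$ has $g=b^2$, and that $\gamma$ is exact for both.
Each graph has at most $4K4^\ell\le\gamma2^{15\ell}\le n$ vertices.

\emph{The bound.}
For an old vertex $v$, let $\chi_v(\xi)$ be the indicator of its assignment, of degree at most $3\ell$.
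For a new vertex let $\chi_v=0$.
Modulo the constraints of $\tilde L$, we have $\chi_v^2=\chi_v$, $\chi_v\chi_w=0$ on edges, and $\sum_v\chi_v=K$.
A feasible point $(t',Y)$ of $\rho^{(r)}$ writes $(\sum_vu_v)^r\,u^\top(t'I-C+Y)u$ as a sum of terms $u^\nu h^2$ of degree $r+2$.
Substitute $u_v=\chi_v/K$ for $F$, or $u_v=\chi_v/(2K)$ on both sides of $G$.
By idempotence, each term becomes a square of degree at most $6\ell(r+2)$.
If this is at most $\beta k$, applying $\tilde L$ gives $t'\ge K$ for $F$ and $t'\ge K/2$ for $G$.
In both cases $\rho^{(r)}/\lambda\ge K/b\ge\frac12e^{\ell/4}$ for all $r\le\beta\gamma\ell/600-2$.
\end{proof}

For $\gamma=2$, the graphs $F$ have $\alpha=n^{\Omega(1)}$.
Since $\vartheta^{(r)}\ge\rho^{(r)}$, their first exact level in the hierarchy of de Klerk and Pasechnik is of order $\log n$.

\section{Random and Perturbed Graphs}\label{s:rand}

Fix $p\in(0,\frac12]$.
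We call a bipartite graph \emph{$p$-random} if the pairs $ij\in V_1\times V_2$ are edges independently, with arbitrary probabilities $p_{ij}\in[p,1-p]$.
This covers the usual random bipartite graphs, with sides of any sizes.
It also covers any fixed bipartite graph after each pair is flipped with probability $p$.
All asymptotic statements are for $n\to\infty$.
We write $U$ for the biadjacency matrix.
For a set $T$ in one side, $\Gamma(T)$ is the set of vertices of the other side with no neighbor in $T$.

\begin{lemma}\label{shrink}
Let $\Lambda=\ln^3n$.
With high probability a $p$-random graph has $g\ge pn/4$, and all sets $A\subseteq T$ in one side satisfy
\[
|\Gamma(T)|\le\max\big\{\Lambda,\ (1-p/2)^{|T\setminus A|}|\Gamma(A)|\big\}.
\]
\end{lemma}

\begin{proof}
The bound on $g$ follows from the Chernoff bound for the non-neighbors of one vertex of the smaller side.
Next, condition on the edges at $T$, and suppose $|\Gamma(T)|\ge\Lambda$.
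A further vertex on the side of $T$ has fewer than $\frac p2|\Gamma(T)|$ neighbors in $\Gamma(T)$ with probability at most $e^{-p\Lambda/8}$.
A union bound proves the inequality for all $|T|\le k_0=\lceil2p^{-1}\ln n\rceil$.
It gives $|\Gamma(T)|\le\Lambda$ for $|T|=k_0$, and hence for all larger $T$.
\end{proof}

\subsection{Bounded Penalties}

On these graphs the threshold $\frac12(1+\sqrt g)$ grows at least like $\sqrt n$, whereas the smallest exact penalty does not grow.
The proof rounds a maximizer of the penalized program to a random set twice.
The first rounding shows that one side is concentrated, and the second that its small entries bring no gain.

\begin{theorem}\label{pen}
There is an absolute constant $c$ such that a $p$-random graph has $\gamma^*\le cp^{-1}\ln(1/p)$ with high probability.
Hence $\rho^{(r)}=\frac12\sqrt g$ at a level $r=O(p^{-1}\ln(1/p)\ln n)$.
\end{theorem}

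\begin{proof}
Let $\gamma=cp^{-1}\ln(1/p)\ge40/p$, and assume the conclusions of Lemma~\ref{shrink}.
Suppose that $\gamma$ is not exact.
Then the maximum $\sigma$ of $y^\top(J-2\gamma U)z$ over nonnegative unit vectors has $\sigma>\sqrt g$, so $\sigma^2>pn/4$.
Take a maximizer, and assume by symmetry that $s=\|y\|_1\le\|z\|_1$.
Put $\delta_j=(U^\top y)_j/s$.
The vector $z$ is the normalized positive part of $(J-2\gamma U)^\top y$, so its support is $R=\{j:2\gamma\delta_j<1\}$, and
\begin{equation}\label{sig}
\sigma^2=s^2\sum_{j\in R}(1-2\gamma\delta_j)^2\le s^2|R|\le|R|^2 .
\end{equation}
Let $T\subseteq V_1$ contain each $i$ independently with probability $\theta_i$, and let $A=\{i:\theta_i=1\}$.
Lemma~\ref{shrink} gives
\begin{equation}\label{ET}
\mathbb E|\Gamma(T)|\le\Lambda+(|\Gamma(A)|-\Lambda)_+\exp\Big(-\frac p2\sum_{i\notin A}\theta_i\Big).
\end{equation}

First let $t=\min\{s^2/4,\,8p^{-1}\ln n\}$.
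Take $\theta_i=ty_i/s$ if this is at most $\frac12$, and $\theta_i=0$ otherwise.
The omitted weights $y_i/s$ sum to at most $2t/s^2\le\frac12$, so $\sum_i\theta_i\ge t/2$.
Each $j\in R$ lies in $\Gamma(T)$ with probability at least $e^{-2t\delta_j}\ge e^{-t/\gamma}$.
By \eqref{ET},
\[
|R|\le e^{t/\gamma}(\Lambda+ne^{-pt/4})\le\Lambda n^{1/5}+ne^{-pt/8}.
\]
If $t=8p^{-1}\ln n$, then \eqref{sig} gives $\sigma^2=o(n)$, which is false.
So $s^2=4t=O(\ln n)$, and \eqref{sig} gives $p/4\le o(1)+s^2e^{-ps^2/32}$.
With $e^{-x}\le2/x^2$ we get $s^2\le2^{14}p^{-3}$.

Next take $\theta_i=\min\{1,2\gamma y_i/s\}$, and let $\delta=\sum_{i\notin A}y_i/s$.
Now $j\in\Gamma(T)$ with probability at least $1-2\gamma\delta_j$.
By \eqref{sig} and \eqref{ET},
\[
\sigma^2\le s^2\big(\Lambda+(|\Gamma(A)|-\Lambda)_+\,e^{-p\gamma\delta}\big).
\]
For large $c$ and $n$, the right side is below $pn/4$ if $\delta>\frac12$ or $|\Gamma(A)|<8\Lambda$.
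So neither holds.
Since $(1-\delta)^2s^2\le|A|$ and $|A||\Gamma(A)|\le g$,
\[
\sigma^2\le\frac{g}{(1-\delta)^2}\Big(\frac18+\frac78e^{-40\delta}\Big)\le\frac g{(1-\delta)^2}\Big(1-\frac{35\delta}{1+40\delta}\Big)\le g .
\]
The last step uses $(2-\delta)(1+40\delta)\le35$ on $[0,\frac12]$.
This contradiction shows that $\gamma$ is exact, and Theorem~\ref{main} gives the level.
\end{proof}

The dependence on $p$ is right up to the logarithm.
If $|V_1|=|V_2|$ and all $p_{ij}=p$, uniform vectors $y,z$ have value $\frac n2(1-2\gamma p+o(1))$, while $\sqrt g=o(n)$ by Lemma~\ref{shrink}.
Thus $\gamma^*\ge(1-o(1))/(2p)$.

\subsection{A Fixed Level of the Lasserre Hierarchy}\label{s:las}

We now work modulo the ideal generated by $x_i^2-x_i$ for $i\in V$ and $x_ix_j$ for $ij\in E$.
In this subsection $P\succeq0$ means that $P$ is a sum of squares modulo this ideal.
Let $a=\sum_{i\in V_1}x_i$ and $b=\sum_{j\in V_2}x_j$.
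The Lasserre bound $g_r\ge g$ of \cite{LPV} is the least $t$ such that $t-ab\succeq0$ with squares of polynomials of degree at most $r$.

Every monomial $x_A=\prod_{i\in A}x_i$ is a square, and $\binom aj$ is the sum of $x_A$ over the $j$-subsets $A$ of $V_1$.
For such a subset, $j|\Gamma(A)|\le g$ and
\[
x_A(g-jb)=x_A\Big(g-j|\Gamma(A)|+j\sum_{l\in\Gamma(A)}(1-x_l)^2\Big).
\]
Hence
\begin{equation}\label{thin}
\tbinom aj(g-jb)\succeq0 .
\end{equation}
This covers the pairs with a small side.
The next proposition merges it with a bound for the other pairs, at a degree independent of $n$ and $g$.

\begin{proposition}\label{merge}
Let $k\ge2$ and $g\ge k^2$.
Suppose that for every biindependent pair with $|A|=|B|=k$, the polynomial $x_Ax_B(g-2ab)$ equals $x_Ax_B$ times a sum of squares of quadratic polynomials.
Then $g_r=g$ at a level $r=O(k^2)$.
\end{proposition}

\begin{proof}
Summing the hypothesis over pairs gives
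\begin{equation}\label{thick}
\tbinom ai\tbinom bk(g-2ab)\succeq0\qquad(i\ge k).
\end{equation}
Put $H=g-ab$ and $N=10k^2$.
For $1\le j<k$, let $I_j(a)=\binom aj\binom{a-j-1}{k-j-1}^2$.
This polynomial equals $1$ at $j$ and $0$ at the other points of $\{0,\dots,k-1\}$.
With
\[
R_1=a^N-\sum_{j=1}^{k-1}j^NI_j(a),\qquad R_2=a^{N+1}-\sum_{j=1}^{k-1}j^N(2a-j)I_j(a),
\]
we have the identity
\begin{equation}\label{id}
a^NH=\sum_{j=1}^{k-1}j^NI_j(a)(g-jb)+R_1\cdot(g-2ab)+bR_2 .
\end{equation}

We claim that $R_1$ and $R_2$ are nonnegative combinations of the $\binom ai$ with $i\ge k$.
The coefficient of $\binom ai$ is the $i$th forward difference at $0$.
It vanishes for $i<k$, since both polynomials vanish on $\{0,\dots,k-1\}$.
The leading power contributes the number of surjections from $N$ or $N+1$ points onto $i$ points.
The subtracted sums have degree at most $2k$, so only the range $k\le i\le2k$ needs checking.
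There the number of surjections is at least $k^N(1-2ke^{-N/(2k)})\ge k^N/2$.
As $0\le I_j\le64^k$ on $\{0,\dots,2k\}$, the subtracted sums contribute at most $4k^2\,256^k(k-1)^N$ in absolute value.
This is at most $k^N/2$, because $(k/(k-1))^N\ge e^{10k}$.
The claim follows.

Multiply \eqref{id} by $\binom bkb^N$.
By \eqref{thin}, \eqref{thick} and the claim, $\binom bk(ab)^NH\succeq0$.
Since
\[
g^NH=(ab)^NH+H^2\sum_{i=0}^{N-1}g^i(ab)^{N-1-i},
\]
we get $\binom bkH\succeq0$, and by symmetry $\binom akH\succeq0$.

Thus $H_{j,l}=\binom aj\binom blH\succeq0$ whenever $j=k$ or $l=k$.
For $0\le j,l<k$ we have $g>jl$, and the identity $g-jl=H+(a-j)b+j(b-l)$ gives
\[
(g-jl)H_{j,l}=\tbinom aj\tbinom blH^2+(j+1)\,b\,H_{j+1,l}+j(l+1)H_{j,l+1}.
\]
By downward induction on $j+l$, $H=H_{0,0}\succeq0$.
All polynomials used have degree $O(k^2)$.
\end{proof}

\begin{theorem}\label{las}
With high probability, a $p$-random graph has $g_r=g$ at a level $r=O(p^{-2}\ln^2(1/p))$ that does not depend on $n$.
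\end{theorem}

\begin{proof}
Let $k=\lceil cp^{-1}\ln(1/p)\rceil$ with $c$ a large absolute constant, and let $h=n(1-p/2)^k$.
For $k$-subsets $A\subseteq V_1$ and $B\subseteq V_2$, put $S=\Gamma(B)\setminus A$ and $R=\Gamma(A)\setminus B$.
By Lemma~\ref{shrink}, with high probability $g\ge pn/4$ and $|S|,|R|\le h$ for all $A,B$.

The sets $S$ and $R$ depend only on the pairs that meet $A\cup B$.
Given these, the matrix $M=(1-U_{ij}/p_{ij})_{i\in S,j\in R}$ has independent entries of mean zero, bounded by $1/p$.
Such a matrix has norm $O(p^{-1}(\sqrt{|S|}+\sqrt{|R|}+t))$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ve}.
Take $t=\sqrt h$ and a union bound over the at most $n^{2k}$ choices of $A,B$.
With high probability all these matrices have $\|M\|^2\le\mu:=c'h/p^2$, for an absolute constant $c'$.

Let $(A,B)$ be biindependent, and let $y$ and $z$ be the vectors of variables indexed by $S$ and $R$, with sums $a'$ and $b'$.
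Since $M_{ij}=1$ on non-edges, $a'b'=y^\top Mz$ modulo the ideal.
By Lagrange's identity,
\[
(a'b')^2\preceq\|y\|^2\|Mz\|^2\preceq\mu\|y\|^2\|z\|^2=\mu a'b' .
\]
Hence $\mu(\mu-a'b')=(\mu-a'b')^2+\mu a'b'-(a'b')^2\succeq0$.
Also $a',b'\preceq h$, and all these certificates use squares of quadratic polynomials.
After multiplication by $x_Ax_B$, the product $ab$ equals
\[
(k+a')(k+b')\preceq k^2+2kh+\mu .
\]
As $h\le np^{c/2}$, the right side is at most $pn/8\le g/2$ for large $c$ and $n$.
Proposition~\ref{merge} now applies.
\end{proof}

\section{Conclusions}\label{s:con}

For bicliques and stable sets, an exact penalty $\gamma$ yields an exact semidefinite bound at level $O(\gamma\log n)$, and in the worst case this order is needed.
Random and randomly perturbed bipartite graphs have bounded exact penalties, and a Lasserre relaxation of polynomial size gives their optimal value.

Our constants are large and were not optimized, so the results do not predict exactness at the first two levels, where it was observed in \cite{EG}.
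We leave two questions open.
The first is the smallest exact Lasserre level on large random bipartite graphs, as a function of $p$.
The second is whether Parrilo's hierarchy needs a level that grows with $n$ on these graphs.

\end{document}
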